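\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cX}{{\cal X}}
\newcommand{\be}{{\bf e}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\seek}{\mathrm{Seek}}

\title{\LARGE \bf Fundamental Limits of Online Gradient Methods Under a Local Polyak-\L ojasiewicz Condition}
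\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the tracking of smooth time-varying costs that satisfy the Polyak-\L ojasiewicz (PL) inequality on a ball of $\bbR^n$, have a small optimality gap at its center, and change on it by at most $\psi$ per step. The solution sets may extend beyond the ball. The algorithm plays in the ball and measures gradients only where it plays. For $n\ge2$ and exact gradients, we show that the instantaneous regret can be kept at $\mathcal{O}(\psi^{2/n})$ after a transient, and that no larger exponent is attainable for all condition numbers. The familiar bound that is linear in $\psi$ therefore fails for every algorithm from dimension three on. More generally, we find the optimal exponents of the regret at each confidence level $1-\delta$, in the worst case over the condition number. Our upper bounds allow sub-Weibull gradient errors. For $n\ge3$ and $\psi\le\delta\le\sqrt\psi$, a polynomial dependence on $1/\delta$ is unavoidable even without noise. When $n\gtrsim\log(1/\psi)$ and the condition number exceeds an absolute constant, every algorithm can be forced infinitely often to a regret that does not vanish with $\psi$. In that regime, gradient descent with a dead zone and randomly timed restarts is optimal in $\psi$ and $\delta$ up to logarithmic factors.
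\end{abstract}

\section{Introduction}

This paper asks how well any online method can track
\begin{equation}
\min_{\bx\in\cD} f_t(\bx),\qquad t=0,1,2,\dots,
\end{equation}
where $\cD\subset\bbR^n$ is an open ball on which each $f_t$ is smooth and satisfies the \emph{Polyak-\L ojasiewicz (PL) inequality}~\cite{polyak,karimi}. At time $t$, the method plays $\bx_t\in\cD$, incurs the instantaneous regret $r_t:=f_t(\bx_t)-f_t^*$, and measures $\bv_t=\nabla f_t(\bx_t)+\be_t$. As in feedback-based optimization, nothing is measured at a point that is not played.

Kim, Madden, and Dall'Anese~\cite{kim} analyzed online gradient descent (OGD) for such costs. With condition number $\kappa$ and variation $\psi$ per step, their steady-state bound is $\mathcal O(\kappa\psi)$ plus a noise term. Under sub-Weibull errors, confidence $1-\delta$ costs a factor polylogarithmic in $1/\delta$. They assume that the solution sets lie inside $\cD$, and their recursion applies while the iterates remain there.

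A main reason to replace strong convexity by the PL inequality, however, is to allow many solutions. The solution set of a $C^\infty$, globally PL cost is either a point or unbounded~\cite{boumal}. In particular, no ball contains the solutions of an under-determined least-squares problem. In static optimization this is harmless: the gradient trajectory has finite length, so it suffices that the gap at the center of $\cD$ be small~\cite{polyak}. This local theorem underlies the PL analysis of over-parameterized models~\cite{oymak,liu}.

We study its online counterpart. The trajectory may now have infinite length, and the iterate can be carried along the solution set until it leaves the region where the hypotheses hold. A method can restart from the center, which causes a large transient, or it can try to travel back along the solution set. We quantify the best possible outcome in two cases:

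\noindent\emph{c1)} the dimension $n$ is fixed; and,

\noindent\emph{c2)} the dimension is at least of order $\log(1/\psi)$.

\emph{Prior works}. Upper bounds for time-varying PL costs appear in~\cite{kim,pun}, and for strongly convex costs in~\cite{cutler}. Lower bounds for non-stationary convex problems are given in~\cite{besbes,madden}, and~\cite{besbes} also uses restarts. The static complexity of PL minimization is studied in~\cite{yue}. To our knowledge, the limits of tracking under a local PL condition have not been determined.

Drift of particular update rules along a solution set is known in adaptive filtering~\cite{sethares} and in redundant robots~\cite{klein}. Dead zones are a classical safeguard in adaptive control~\cite{peterson}. Related effects, and resets as a remedy, are studied in continual learning~\cite{dohare,nikishin,joudaki}. Keeping every query at an acceptable cost is the theme of safe exploration~\cite{sui}. Our proofs borrow four classical ideas: arcs through nested cubes~\cite{whitney}, long paths as hard instances~\cite{vavasis}, directions hidden by concentration of measure~\cite{carmon}, and the dimension drop of porous sets~\cite{luukkainen}.

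\emph{Contributions}. For $2\le\alpha\le\infty$, define
\begin{equation}
\label{eq:rate}
\cE_\alpha(\psi,\delta):=
\begin{cases}
\psi, & \delta\ge\sqrt\psi,\\
\psi\,(\psi/\delta^2)^{1-2/\alpha}, & \psi\le\delta\le\sqrt\psi,\\
\psi^{2/\alpha}, & \delta\le\psi .
\end{cases}
\end{equation}
Under the assumptions of Section~\ref{sec:prelim}, we prove the following.

\emph{(i)} For $n\ge2$, a multiscale search along the solution set has regret of order $\cE_n$ with probability $1-\delta$ at each time after a transient, up to a logarithmic factor and an additive noise term. With exact gradients, it can keep the regret at $\mathcal O(\psi^{2/n})$ at all such times.

\emph{(ii)} For each $2\le\alpha<n$ and a large enough $\kappa$, independent of $\psi$ and $\delta$, no randomized algorithm improves on the order $\cE_\alpha$, even with exact values and gradients. The exponents in \emph{(i)} are thus optimal in the worst case over $\kappa$.

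\emph{(iii)} In case \emph{c2)}, the lower bound becomes $\cE_\infty$ as soon as $\kappa$ exceeds an absolute constant. Restarted gradient descent with a dead zone matches it in $\psi$ and $\delta$ up to logarithmic factors.

Section~\ref{sec:prelim} gives the model and three lemmas. Sections~\ref{sec:fixed} and~\ref{sec:high} treat the cases \emph{c1)} and \emph{c2)}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

We first fix the model.\footnote{\emph{Notation}. $\|\cdot\|$ is the Euclidean or operator norm, $\cB(\bz,s)$ is the closed ball of center $\bz$ and radius $s$, and $\bi$ is the first coordinate vector. In the lower bounds we write $\bx=(s,\by)\in\bbR\times\bbR^{n-1}$. We fix a smooth $\chi:\bbR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Positive constants $c,C$ may change between occurrences, and never depend on $\psi$, $\delta$, or $t$.} After rescaling, $\cD$ is the open unit ball and the PL constant is $1$. For radius $R$ and PL constant $\mu$, the regret and $\psi$ are thus measured in units of $\mu R^2$.

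\subsection{Modeling and Definitions}

\begin{assumption}
\label{as:pl}
Each $f_t:\cD\to\bbR$ attains its minimum $f_t^*$, has a $\kappa$-Lipschitz gradient with $\kappa\ge1$, and satisfies $\|\nabla f_t\|^2\ge2(f_t-f_t^*)$ on $\cD$. \QEDB
\end{assumption}

\begin{assumption}
\label{as:center}
For all $t$, $f_t(\bzero)-f_t^*\le a^2/2$, where $0<a\le1/(400\sqrt\kappa)$. \QEDB
\end{assumption}

\begin{assumption}
\label{as:drift}
For all $t\ge1$, $\sup_{\cD}|f_t-f_{t-1}|+|f_t^*-f_{t-1}^*|\le\psi$, where $0<\psi\le1/3$. \QEDB
\end{assumption}

\begin{assumption}[Sub-Weibull errors]
\label{as:noise}
For some $\theta,K>0$, one has $\bbP[\|\be_t\|>s]\le2\exp(-(s/K)^{1/\theta})$ for all $t$ and all $s>0$. The errors may be biased and dependent. We write $K=0$ for exact gradients. \QEDB
\end{assumption}

Assumption~\ref{as:center} is a Polyak-type initialization condition. It replaces the containment of the solution set required in~\cite{kim}. The variation measure and the error model are those of~\cite{kim}.

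A sequence satisfying Assumptions~\ref{as:pl}--\ref{as:drift} is called \emph{admissible}. An \emph{algorithm} chooses $\bx_t\in\cD$ as a measurable function of its past measurements and a random seed. It knows all the parameters, including $\delta\in(0,1/4]$. In the lower bounds, it receives both $f_t(\bx_t)$ and $\nabla f_t(\bx_t)$ exactly.

In the proofs we take $f_t^*=0$. Let $\cX_t^*\subset\cD$ be the set of minimizers, and let $d_t$ be the distance to it. We define a transient length, a restart period, and an error level by
\begin{equation}
\label{eq:BTE}
\begin{gathered}
B:=\lceil8\kappa\log(1/\psi)\rceil,\qquad T:=\lceil2B/\delta\rceil,\\
E:=K\log^\theta(4T/\delta).
\end{gathered}
\end{equation}
With $\bar\ell(\psi,\delta):=\min\{1,\max\{\sqrt\psi,\psi/\delta\}\}$, the rate~\eqref{eq:rate} equals $\psi^{2/\alpha}\bar\ell^{\,2-4/\alpha}$.

\subsection{Auxiliary results}

The first lemma describes the solution sets. Part (a) is standard~\cite{polyak,karimi}.

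\begin{lemma}[Geometry]
\label{lem:geo}
For an admissible sequence:
\begin{enumerate}
\item[(a)] $f_t\le\kappa d_t^2/2$ and $\|\nabla f_t\|\le\kappa d_t$ on $\cD$. If $\|\bx\|+\sqrt{2f_t(\bx)}<1$, then $d_t(\bx)\le\sqrt{2f_t(\bx)}$. In particular, $d_t(\bzero)\le a$.
\item[(b)] If $\|\bz\|+2\sqrt\kappa s<1$, any two points of $\cX_t^*\cap\cB(\bz,s)$ are joined by a path in $\cX_t^*\cap\cB(\bz,2\sqrt\kappa s)$.
\item[(c)] If $\bx\in\partial\cX_t^*$ and $\|\bx\|+s<1$, then $d_t\ge s/\sqrt\kappa$ at some point of $\cB(\bx,s)$.
\item[(d)] If $\|\bz\|\le1/3$ and $\omega:=\sqrt{2\psi|t-t'|}\le1/4$, then $|d_t(\bz)-d_{t'}(\bz)|\le\omega$.
\end{enumerate}
\end{lemma}

\emph{Proof.} (a) The first two bounds hold because $\nabla f_t=\bzero$ on $\cX_t^*$. Along the flow $\dot\bx=-\nabla f_t(\bx)$, the PL inequality gives $\frac{d}{d\tau}\sqrt{2f_t}\le-\|\dot\bx\|$ and $\frac{d}{d\tau}f_t\le-2f_t$. The length of the trajectory after time $\tau$ is therefore at most $e^{-\tau}\sqrt{2f_t(\bx)}$. Hence the flow stays in $\cD$ and converges to a minimizer $\pi(\bx)$, and $\pi$ is continuous.

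(b) On the segment between the two points, $d_t\le s$, so $\sqrt{2f_t}\le\sqrt\kappa s$. Apply $\pi$ to this segment.

(c) From a point outside $\cX_t^*$, follow $\nabla f_t/\|\nabla f_t\|$ for a length $s$. Then $\sqrt{2f_t}$ grows by at least $s$, so $d_t\ge s/\sqrt\kappa$ at the endpoint. Let the starting point tend to $\bx$.

(d) A minimizer of $f_t$ nearest to $\bz$ has norm at most $2/3+a$, and $f_{t'}\le\omega^2/2$ there. Apply (a), and then exchange $t$ and $t'$. \QEDB

Next, consider OGD with a dead zone of size $\gamma$:
\begin{equation}
\label{eq:dz}
\bx_{t+1}=\begin{cases}\bx_t-\bv_t/\kappa,&\|\bv_t\|>\gamma,\\ \bx_t,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Dead zone]
\label{lem:dz}
Let the costs be admissible, $\sqrt{8\kappa\psi}\le\gamma\le a$, $\|\be_t\|\le\gamma/4$ for all $t$, and $\bx_0=\bzero$. For $t\le\gamma/(16\psi)$, the iterates~\eqref{eq:dz} satisfy $\|\bx_t\|\le6a+4t\psi/\gamma$. If also $t\ge B$, then $r_t\le\gamma^2$.
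\end{lemma}

\emph{Proof.} By induction, $\|\bx_t\|\le1/3$. The next step has length at most $d_t(\bx_t)+\gamma/4\le1/3+2a$, so it stays in $\cD$.

If $\|\bv_t\|>\gamma$, then $\langle\nabla f_t(\bx_t),\bv_t\rangle\ge\frac34\|\bv_t\|^2$, and the PL inequality gives $r_t\le\|\bv_t\|^2$. By smoothness,
\begin{equation}
\label{eq:descent}
r_{t+1}\le r_t-\frac{\|\bv_t\|^2}{4\kappa}+\psi\le\Big(1-\frac1{8\kappa}\Big)r_t .
\end{equation}
Otherwise, $r_{t+1}\le\frac{25}{32}\gamma^2+\psi\le\gamma^2$. Since $(1-\frac1{8\kappa})^Br_0\le\psi$, the regret bound follows.

Let $V(r):=\int_0^r\max\{\gamma,\sqrt s\}^{-1}ds$. This function is concave and $V'\le1/\gamma$. Also, $V'(r_t)\ge1/\|\bv_t\|$ when $\|\bv_t\|>\gamma$. In both cases, therefore,
\[
V(r_{t+1})\le V(r_t)-\tfrac14\|\bx_{t+1}-\bx_t\|+\psi/\gamma .
\]
Summing, with $V(r_0)\le\sqrt2a$, closes the induction. \QEDB

The last lemma turns random hard instances into fixed ones.

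\begin{lemma}[Windows]
\label{lem:win}
Fix an algorithm and an independent random admissible sequence. Let $W<1/(2\delta)$ be a positive integer. Suppose that for each $i\ge0$, conditionally on $r_0,\dots,r_{iW}$, with probability at least $1/2$ some $t\in(iW,(i+1)W]$ has $r_t\ge\varepsilon$. Then, on some fixed admissible sequence,
\begin{equation}
\label{eq:lower}
\limsup_{t\to\infty}\bbP[r_t\ge\varepsilon]>\delta,\qquad
\limsup_{t\to\infty}r_t\ge\varepsilon\ \ \text{a.s.}
\end{equation}
\end{lemma}

\emph{Proof.} Almost surely $r_t\ge\varepsilon$ infinitely often, so the second claim holds for almost every sequence. Let $p_t$ be the probability of $r_t\ge\varepsilon$ given the sequence. The reverse Fatou lemma gives $\mathbb E[\limsup_k\frac1k\sum_{t=1}^kp_t]\ge1/(2W)>\delta$. Thus the first claim holds on a set of sequences of positive probability. \QEDB

\section{Tracking in Fixed Dimension}
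\label{sec:fixed}

\subsection{Bounds in high probability and almost surely}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $n\ge2$ and let Assumptions~\ref{as:pl}--\ref{as:noise} hold. There is $C=C(n,\kappa,a)$ such that:
\begin{enumerate}
\item Some algorithm satisfies, for each $t\ge B$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:upper}
r_t\le C\,\cE_n\Big(\psi,\frac{\delta}{\log(1/\psi)}\Big)+CE^2 .
\end{equation}
\item With exact gradients, some deterministic algorithm satisfies $r_t\le C\psi^{2/n}$ for all $t\ge B$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $n\ge2$, and let $\alpha=2$ or $2<\alpha<n$. There are $\kappa_0(n,\alpha)$ and $c=c(n,\alpha)>0$ with the following property. If $\kappa\ge\kappa_0$ and $\psi\le a^2$, then for every algorithm with exact measurements, \eqref{eq:lower} holds on some admissible sequence with
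\[
\varepsilon=c\,a^2\,\cE_\alpha(\psi,\delta).
\]
\end{theorem}

Taking $\delta=\psi$ gives the following consequence.

\begin{corollary}[Asymptotic regret]
Let $n\ge2$. Let $\mathcal R(\psi)$ be the infimum of the $\varepsilon$ for which some algorithm with exact gradients has $\limsup_tr_t\le\varepsilon$ a.s.\ on every admissible sequence. Then $\mathcal R(\psi)=\mathcal O(\psi^{2/n})$ as $\psi\to0$. For each $\eta>0$ and all sufficiently large $\kappa$, $\mathcal R(\psi)=\Omega(\psi^{2/n+\eta})$. In particular, $\mathcal R(\psi)=\mathcal O(\psi)$ holds for every $\kappa$ when $n=2$, and fails for large $\kappa$ when $n\ge3$.
\end{corollary}

\begin{remark}[Dependence on $\delta$]
The sub-Weibull errors enter~\eqref{eq:upper} only through a term polylogarithmic in $1/\delta$, as in~\cite{kim}. The power law on $\psi\le\delta\le\sqrt\psi$ comes from the drift alone. \QEDB
\end{remark}

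\begin{remark}[Sense of optimality]
The constant $\kappa_0$ grows as $\alpha\uparrow n$. The theorems identify the exponents in the worst case over $\kappa$, and not for each fixed $\kappa$. The constant in~\eqref{eq:upper} grows rapidly with $n$; Section~\ref{sec:high} gives a dimension-free bound. \QEDB
\end{remark}

\subsection{Remarks on applications and feedback model}

\begin{example}[Nonlinear least squares]
Let $f_t=\frac12\|H_t\|^2$, where $H_t$ is the residual of an over-parameterized model or the output error of an over-actuated plant. The PL inequality follows from $DH_tDH_t^\top\succeq I$, which is typically known only on a ball~\cite{oymak,liu}. The main hard instance below has this form. It is a single $C^\infty$ residual with a uniformly conditioned Jacobian, whose input has a slowly growing offset.
\end{example}

Two features of the model deserve comment.

\noindent\emph{(i)} Nothing is assumed outside $\cD$, where the cost could be a large constant. Allowing the algorithm to play there would therefore not help it.

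\noindent\emph{(ii)} It is essential that measurements are taken at the played point. Suppose that one more exact gradient per step were available elsewhere. One could run~\eqref{eq:dz} from $\bzero$ in the background for $B$ steps, and play the result for the next $B$ steps. For small $\psi$, Lemma~\ref{lem:dz} would give $r_t=\mathcal O(\kappa\psi\log(1/\psi))$ in every dimension.

\subsection{Proof of Theorem~\ref{thm:upper}}

We build a procedure $\seek_j(\bz)$ that approximately projects a target $\bz$ onto the solution set, playing only points of small regret. It updates a stored point $\bp$. Fix a resolution $\rho>0$ and an integer $M\ge\max\{10,\sqrt{8\kappa}\}$, and let $\ell_j:=M^j\rho$.

\emph{Level $0$.} Play every point of a $\rho/(8\kappa)$-net of $\cB(\bz,15\rho)$, of size depending only on $n,\kappa$. Accept the points whose measured gradient has norm at most $\rho/2$. Let $\bp$ be the accepted point nearest to $\bz$.

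\emph{Level $j\ge1$.} Let $h:=\ell_{j-1}$. Take a maximal $h$-separated subset of $\cB(\bz,30\sqrt\kappa\ell_j)$ that contains the current $\bp$, called the root. Two of these vertices are neighbors if their distance is at most $3h$. To \emph{visit} a vertex $\by$ is to call $\seek_{j-1}(\by)$. The vertex is \emph{open} if its first visit ends with $\|\bp-\by\|\le4h$.

Visit the root, and run a depth-first search as follows.
\begin{itemize}
\item Visit the unvisited neighbor of the current vertex that is nearest to $\bz$. If it is open, it becomes current. Otherwise, visit the current vertex again.
\item If no unvisited neighbor is left, visit the parent and make it current.
\item Stop as soon as a vertex within $2h$ of $\bz$ is found open.
\item If the search is exhausted, visit the vertices on the tree path from the root to the open vertex nearest to $\bz$.
\end{itemize}

\begin{lemma}[Search along the solution set]
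\label{lem:seek}
Let $n\ge2$. There are $M,C_1$, depending only on $n,\kappa$, such that the following holds with $\tau_j:=C_1M^{nj}$. Let the costs be admissible, let all errors have norm at most $\rho/4$, and assume
\begin{equation}
\label{eq:slow}
\sqrt{2\psi\tau_j}\le\ell_j/M^2 .
\end{equation}
Suppose that $\seek_j(\bz)$ starts at time $t$ with
\begin{equation}
\label{eq:pre}
\begin{gathered}
d_t(\bp)\le\rho,\qquad\|\bp-\bz\|\le14\ell_j,\\
\|\bz\|+40\sqrt\kappa\ell_j\le1/3 .
\end{gathered}
\end{equation}
Then it ends at a time $t'\in(t,t+\tau_j]$, its regret is at most $500\kappa\rho^2$ at each step, and its output satisfies
\begin{equation}
\label{eq:post}
d_{t'}(\bp)\le\rho,\qquad\|\bp-\bz\|\le d_{t'}(\bz)+\ell_j .
\end{equation}
\end{lemma}

\emph{Proof.} Write $d:=d_t$, and let $\bz^*\in\cX_t^*$ be nearest to $\bz$. Then $\|\bz^*-\bz\|\le15\ell_j$. By Lemma~\ref{lem:geo}(d),
\begin{equation}
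\label{eq:frozen}
|d_{t''}-d|\le\ell_j/M^2\quad\text{on }\cB(\bzero,1/3)
\end{equation}
for $t\le t''\le t+\tau_j$. Since $n\ge2$, condition~\eqref{eq:slow} at level $j$ implies the same condition at all lower levels. We use induction on $j$.

\emph{Base case.} Take $C_1$ at least the size of the net. Each played point is within $31\rho$ of the current solution set, so Lemma~\ref{lem:geo}(a) gives the regret bound. The net point nearest to $\bz^*$ is within $\rho/(4\kappa)$ of that set when played. Its gradient has norm at most $\rho/4$, so it is accepted. Conversely, an accepted point has a gradient of norm at most $3\rho/4$. By the PL inequality and Lemma~\ref{lem:geo}(a), it is within $3\rho/4$ of the solution set when played. With~\eqref{eq:frozen}, these facts give~\eqref{eq:post}.

\emph{Validity of the visits.} Let $j\ge1$. We show by induction on the visits that each one satisfies~\eqref{eq:pre} at level $j-1$ and ends by time $t+\tau_j$. The time bound is proved below, using for each visit only facts available when it starts.

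By~\eqref{eq:post} and~\eqref{eq:frozen}, a completed visit to $\by$ gives
\begin{equation}
\label{eq:visit}
\big|\,\|\bp-\by\|-d(\by)\big|\le2h .
\end{equation}
So a visited vertex is open if $d(\by)\le2h$, and an open vertex has $d(\by)\le6h$. In particular, the root is open. Each visited vertex is open or has an open neighbor, so $d(\by)\le9h$, and its visit ends with $\|\bp-\by\|\le11h$. The next target is a neighbor of $\by$, and is therefore within $14h$ of $\bp$. The first condition in~\eqref{eq:pre} comes from~\eqref{eq:post}, and the last from $30+40/M\le40$. The regret bound is inherited from level $j-1$.

\emph{Accuracy.} An early stop gives $\|\bp-\bz\|\le6h\le\ell_j$. Otherwise, Lemma~\ref{lem:geo}(b) joins a minimizer nearest to the root to $\bz^*$ by a path in $\cX_t^*\cap\cB(\bz,30\sqrt\kappa\ell_j)$. Sample this path at spacing at most $h$, and replace each sample by a vertex within $h$ of it. This yields a chain of neighbors with $d\le h$, from the root to a vertex within $h$ of $\bz^*$. An exhausted search finds all of them open. By~\eqref{eq:visit}, the output then satisfies $\|\bp-\bz\|\le d(\bz)+9h\le d_{t'}(\bz)+\ell_j$.

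\emph{Duration.} Here, constants depend only on $n,\kappa$, and not on $M$. There are at most $CM^n$ vertices, each visited at most $7^n+2$ times. This settles $j=1$ for a large $C_1$. For $j\ge2$ we must avoid losing a constant factor per level. We do so by showing that most visits are short.

First, if $d\le h$ on $\cB(\bz,14\ell_j)$, the search makes at most $15M$ visits. Indeed, from a vertex farther than $2h$ from $\bz$, move $2h$ toward $\bz$ and round to a vertex. This gives a neighbor that is at least $h$ closer to $\bz$. Each new vertex is thus open and gains at least $h$.

Apply this fact one level down. If $\cB(\by,14h)\subset\cX_t^*$, then by~\eqref{eq:frozen} the distance to the solution set is at most $\ell_{j-2}$ on that ball when a visit to $\by$ starts. The visit then lasts at most $15M\tau_{j-2}$ steps. Every other visited vertex is within $14h$ of $\partial\cX_t^*$, because $d(\by)\le9h$.

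To count these other vertices, fix an integer $b>8\sqrt{\kappa n}$. Divide a closed cube of side $u$ in $\cD$ into $b^n$ equal cubes. At least one of them misses $\partial\cX_t^*$. For if a central one meets $\partial\cX_t^*$, Lemma~\ref{lem:geo}(c) with $s=u/8$ gives a point of the large cube with $d\ge u/(8\sqrt\kappa)$, and this exceeds the diameter of a small cube.

Cover $\cB(\bz,32\sqrt\kappa\ell_j)$ by $C$ cubes of diameter $\ell_j$, and subdivide $\lceil\log_bM\rceil$ times. At most $CM^{n-\beta}$ of the final cubes meet $\partial\cX_t^*$, where $\beta:=n-\log_b(b^n-1)>0$. Each has diameter at most $h$, so at most $C$ vertices lie within $14h$ of it. The total duration is at most
\[
C\big(M^{n-\beta}\tau_{j-1}+M^{n+1}\tau_{j-2}\big)=C\big(M^{-\beta}+M^{1-n}\big)\tau_j .
\]
This is at most $\tau_j$ when $M$ is large. \QEDB

We can now describe the algorithm of Theorem~\ref{thm:upper}.

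\emph{Restarts.} Draw $U$ uniformly from $\{0,\dots,T-1\}$. Restart from $\bzero$ at time $0$ and at the times $U+iT$, $i\ge0$. If an instruction cannot be carried out in $\cD$, play $\bzero$ until the next restart.

Fix $t\ge B$. The last restart occurred fewer than $B$ steps ago with probability at most $B/T\le\delta/2$. By a union bound, one of the $T$ errors preceding time $t$ has norm above $E$ with probability at most $\delta/2$. No other error affects $\bx_t$. It therefore suffices to bound the regret between $B$ and $T$ steps after a restart, when all errors have norm at most $E$.

\emph{Parameters.} Choose $C_2$ large in terms of $n,\kappa,a$, and then $C_3$ large in terms of $C_2$ and $n$. Set
\begin{align*}
\ell&:=\min\{a,\,C_3(\sqrt\psi+T\psi+E)\},\\
\rho_*&:=C_2\big((\psi\ell^{n-2})^{1/n}+E\big).
\end{align*}
If $\ell<a$, then $\rho_*\le C_2(C_3^{-2/n}+C_3^{-1})\ell\le\ell$. So $\rho_*>\ell$ implies $\rho_*>a$, and in that case always playing $\bzero$ gives $r_t\le\rho_*^2$.

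Otherwise, choose $J\ge0$ with $\rho:=M^{-J}\ell\in[\rho_*,M\rho_*)$. The inequality $\rho^n\ge C_2^n\psi\ell^{n-2}$ gives~\eqref{eq:slow} at level $J$, and also $\rho\ge C_2\sqrt\psi$. Moreover, $E\le\rho/8$.

After each restart, run~\eqref{eq:dz} for $B$ steps with $\gamma=\rho/2$. Since $B\sqrt\psi\le C\kappa$, we have $4B\psi/\gamma\le a$. Lemmas~\ref{lem:dz} and~\ref{lem:geo}(a) then give a point $\bp$ with $\|\bp\|\le7a$ that is within $\rho$ of the solution set. From then on, call $\seek_J(\bz)$ repeatedly, with $\bz$ chosen as follows.

\emph{Case $\ell=a$.} Take $\bz=\bzero$. Each call ends with $\|\bp\|\le2a$ by~\eqref{eq:post}. Thus~\eqref{eq:pre} holds for all calls, with no time limit.

\emph{Case $\ell<a$.} Start with $\bz=\bp$. Reset $\bz:=\bp$ whenever a call ends with $\|\bp-\bz\|>3\ell$. Each call starts with $\bz$ within $4\ell$ of the solution set, so it ends with $\|\bp-\bz\|\le6\ell$.

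A reset requires the distance from $\bz$ to the solution set to have grown from at most $\ell$ to more than $2\ell$. By Lemma~\ref{lem:geo}(d), this takes more than $\ell^2/(2\psi)$ steps. In $T$ steps, $\bz$ therefore moves by at most $12T\psi/\ell\le12/C_3\le1/10$. Hence $\|\bz\|\le1/5$, and~\eqref{eq:pre} is maintained.

\emph{Conclusion.} In all cases $r_t\le C\rho_*^2$. The bound~\eqref{eq:upper} follows from $\ell\le C\bar\ell(\psi,\delta/\log(1/\psi))+CE$ and $\psi^{2/n}E^{2-4/n}\le\psi+E^2$. For the second claim, take $\ell=a$ and $E=0$, and never restart. \QEDB

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 0: the level $\psi$.} Let $b:=c\sqrt\psi$ and
\[
\Psi_\pm(\bx):=\bx\mp c_1b\,\chi(\|\bx\|/b)\,\bi ,
\]
where the absolute constant $c_1\le1/8$ makes $\|D\Psi_\pm-I\|\le1/2$. Let $f_t=2\|\Psi_\pm\|^2$, with independent uniform signs over time. For small $c$, this sequence is admissible with an absolute $\kappa$.

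At any $\bx$, one of the two norms $\|\Psi_\pm(\bx)\|$ is at least $c_1b$. Indeed, the two vectors are $2c_1b$ apart if $\|\bx\|\le b$, and both have norm at least $(1-c_1)b$ otherwise. Lemma~\ref{lem:win} with $W=1$ gives~\eqref{eq:lower} with $\varepsilon=c\psi$, in every dimension. This covers $\alpha=2$ and $\delta\ge\sqrt\psi$.

From now on, $2<\alpha<n$, $\delta<\sqrt\psi$, and constants depend only on $n,\alpha$. The solution set will be a long curve that moves through $\cD$. A random perturbation makes it risky to jump along the curve, and the curve is too long to follow in small steps.

\emph{Step 1: a building block.} Choose $m$ with $N:=m^n\ge(4m)^\alpha$, and let $\lambda:=1/(4m)$ and $Q:=[-1,1]^n$. Divide $\frac12Q$ into $N$ equal cubes, with centers $\bq_i=(s_i,\by_i)$. The cubes $Q_i:=\bq_i+\lambda Q$ are disjoint.

Choose distinct $b_i$ with $|b_i-s_i|<\lambda/2$. Then choose $\eta\in(0,1/2)$ so small that the intervals $I_i:=b_i+\eta\lambda[-1,1]$ are disjoint. There is a smooth diffeomorphism $\Phi$ of $\bbR^n$, equal to the identity outside a compact subset of the interior of $Q$, such that
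\begin{equation}
\label{eq:Phi}
\Phi(s,\by)=\big(b_i+\eta(s-s_i),\ \by-\by_i\big)\quad\text{on }Q_i .
\end{equation}

To construct it, let $s_i^\circ$ be the fixed point of $s\mapsto b_i+\eta(s-s_i)$, which satisfies $|s_i^\circ-s_i|<\lambda$. The field $(\log\eta)(s-s_i^\circ)\bi$ leaves $Q_i$ forward invariant, and its time-one map produces the first component of~\eqref{eq:Phi}. Follow it by the time-one map of the field equal to $(0,-\by_i)$ on $I_i\times[-\frac12,\frac12]^{n-1}$. Each field is prescribed on disjoint compact boxes, so it has a smooth extension with compact support in the interior of $Q$.

\emph{Step 2: a long curve.} Let $G_0$ be the identity, and let $G_k:=\Phi\circ\Gamma_k$. Here $\Gamma_k(\bx):=\bq_i+\lambda G_{k-1}((\bx-\bq_i)/\lambda)$ on $Q_i$, and $\Gamma_k$ is the identity elsewhere. Each $G_k$ is a diffeomorphism equal to the identity outside $Q$ and near $\partial Q$.

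Let $H_k$ denote its last $n-1$ components. By~\eqref{eq:Phi}, $H_k=\lambda H_{k-1}((\cdot-\bq_i)/\lambda)$ on $Q_i$. Also, $H_k=H_1$ near any point interior to no $Q_i$. So for $k\ge1$, the map $H_k$ is locally a translate of $\lambda^jH_1(\cdot/\lambda^j)$, with $0\le j<k$.

By induction, $Q$ also contains $N^k$ disjoint cubes of side $2\lambda^k$, called \emph{leaves}, with the following property. The map $G_k$ sends each leaf affinely onto a box $I\times[-\lambda^k,\lambda^k]^{n-1}$, and the intervals $I\subset[-1,1]$ are disjoint.

Fix $\ell\le1/4$ and $k\ge1$, and put $\rho:=\ell\lambda^k$. On each slab $|s-2j\ell|\le\ell$, $j\in\mathbb Z$, define
\[
G(\bx):=2j\ell\,\bi+\ell\,G_k(\bx/\ell-2j\bi).
\]
Let $H$ be the last $n-1$ components of $G$. The map $H_1$ is a submersion and equals $\by$ outside $Q$. By scaling, there are $c_0>0$ and $C_0\ge1$, independent of $k$ and $\ell$, such that the singular values of $DH$ lie in $[c_0,C_0]$ and
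\begin{equation}
\label{eq:H}
\|H\|\,\|D^2H\|\le C_0,\qquad\|D^2H\|\le C_0/\rho .
\end{equation}

A polygonal path in $\{\|H\|\le\rho\}$ that crosses $q$ slabs satisfies
\begin{equation}
\label{eq:length}
\text{length}\ \ge\ 2q\rho N^k .
\end{equation}
Indeed, its image under $G$ crosses the same slabs inside $\bbR\times[-\rho,\rho]^{n-1}$. The image therefore traverses the box of every leaf in these slabs from end to end. Since $G$ is a bijection, the path itself joins opposite faces within each such leaf.

\emph{Step 3: a random cost.} Let $h:=\rho/(3\sqrt nC_0)$. Fix a smooth $\phi:\bbR^n\to[0,1]$ that equals $1$ on $\frac12Q$ and is supported in the interior of $Q$. For independent uniform signs $\sigma_\bw$ and a fixed unit vector $\bu\in\bbR^{n-1}$, set
\[
\Delta(\bx):=\epsilon h\,\chi\Big(\frac{\|H(\bx)\|}\rho\Big)\sum_{\bw\in\mathbb Z^n}\sigma_\bw\,\phi\Big(\frac\bx h-\bw\Big)\bu .
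\]
Then $\|\Delta\|\le2^n\epsilon h$, and $\Delta=\bzero$ where $\|H\|\ge2\rho$. By~\eqref{eq:H}, $\|D\Delta\|\le C\epsilon$ and $\|D^2\Delta\|\le C\epsilon/\rho$. Fix $\epsilon\le2^{-n-1}$ so that $\|D\Delta\|\le c_0/2$, and let
\[
\tilde H:=H+\Delta,\qquad F:=2\|\tilde H\|^2/c_0^2 .
\]
The singular values of $D\tilde H$ are at least $c_0/2$, so $\|\nabla F\|^2\ge2F$. Both $\|D\tilde H\|$ and $\|\tilde H\|\|D^2\tilde H\|$ are bounded by constants. Hence $\|\nabla^2F\|\le\kappa_0(n,\alpha)$, for all $k$, $\ell$, and signs.

We have $\tilde H=\by$ when $\|\by\|_\infty\ge\ell$, and $\|\tilde H\|\le C\ell$ otherwise. Therefore $|\partial_sF|\le C_4\ell$ on $\bbR^n$, and $F(s,\bzero)\le C_4\ell^2$. Set
\begin{gather*}
\ell:=c_2a\,\bar\ell(\psi,\delta),\quad\nu:=\frac{\psi}{C_4\ell},\quad W:=\Big\lceil\frac4\nu\Big\rceil,\\
f_t(\bx):=F(\bx+t\nu\bi).
\end{gather*}
For small $c_2$, we have $f_t(\bzero)\le a^2/2$. The gradient flow from $\bzero$ then converges to a zero of $f_t$ in $\cD$, so $f_t^*=0$ and the sequence is admissible. Since $\bar\ell\le\psi/\delta$, we also have $W\le4C_4c_2/\delta+1<1/(2\delta)$.

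Let $k\ge1$ be the least integer with $N^k>W\ell$. Then $N^{k-1}\le\max\{1,W\ell\}\le C\bar\ell^{\,2}/\psi$. Since $\lambda\ge N^{-1/\alpha}$,
\begin{equation}
\label{eq:rho}
\rho^2\ge c\,a^2\bar\ell^{\,2}\big(\psi/\bar\ell^{\,2}\big)^{2/\alpha}=c\,a^2\cE_\alpha(\psi,\delta).
\end{equation}

\emph{Step 4: small steps are too slow.} Let $\bz_t:=\bx_t+t\nu\bi$. Call $t$ \emph{bad} if $\|\tilde H(\bz_t)\|\ge\epsilon h$; then $r_t\ge c\rho^2$. Call $t$ a \emph{jump} if $\|\bz_t-\bz_{t'}\|_\infty\ge2h$ for all $t'<t$.

Suppose that a window $(t_0,t_0+W]$ contains no bad time and no jump. Starting from $\bz_{t_0+W}$, pass repeatedly to an earlier point at sup-distance less than $2h$, until the index is at most $t_0$. This gives a polygon with at most $W$ edges, each of length at most $2\sqrt nh\le\rho$. At the later endpoint of each edge, $\|H\|\le(2^n+1)\epsilon h\le h$. So on the whole polygon, $\|H\|\le h+2\sqrt nC_0h\le\rho$.

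All played points lie in $\cD$. Thus the first coordinate is below $t_0\nu+1$ at one end of the polygon, and above $t_0\nu+3$ at the other. The polygon crosses at least $1/\ell-2\ge1/(2\ell)$ slabs. By~\eqref{eq:length}, $W\rho\ge\rho N^k/\ell$, which contradicts the choice of $k$.

\emph{Step 5: jumps are risky.} Consider the event that the first jump of the window occurs at $t$ and that $\bw$ is the lattice point nearest to $\bz_t/h$, with a fixed rule for ties. All earlier points are at sup-distance at least $3h/2$ from $h\bw$. Flipping $\sigma_\bw$ therefore changes no earlier value or gradient. It preserves this event and the point $\bz_t$.

If $\|H(\bz_t)\|\le\rho$, the flip moves $\tilde H(\bz_t)$ by $2\epsilon h$, so $t$ is bad for at least one sign. If $\|H(\bz_t)\|>\rho$, then $t$ is bad for both signs. Sum over $t$ and $\bw$. Conditionally on $r_0,\dots,r_{t_0}$ and on the occurrence of a jump, the window contains a bad time with probability at least $1/2$. Without a jump, it contains one by Step~4. Lemma~\ref{lem:win} and~\eqref{eq:rho} complete the proof. \QEDB

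\section{Restarted Gradient Descent in High Dimension}
\label{sec:high}

We now show that in high dimension, searching along the solution set gives essentially no worst-case gain over restarting. Define \emph{restarted OGD} as the iteration~\eqref{eq:dz} with
\[
\gamma:=\max\{\sqrt{8\kappa\psi},\ 4E,\ 16T\psi\},
\]
restarted from $\bzero$ on the random schedule of Section~\ref{sec:fixed}. If $\gamma>a$, it always plays $\bzero$.

\begin{theorem}[Optimality of restarts]
\label{thm:high}
There are absolute constants $c,C,\kappa_0>0$ such that:
\begin{enumerate}
\item Under Assumptions~\ref{as:pl}--\ref{as:noise}, for every $n$ and each $t\ge B$, restarted OGD satisfies with probability at least $1-\delta$
\begin{equation}
\label{eq:highupper}
r_t\le C\kappa^2\,\cE_\infty\Big(\psi,\frac\delta{\log(1/\psi)}\Big)+16E^2 .
\end{equation}
\item Let $\kappa\ge\kappa_0$, $\psi\le a^2$, and $n\ge C\log(1/\psi)$. For every algorithm with exact measurements, \eqref{eq:lower} holds on some admissible sequence with $\varepsilon=c\,a^2\cE_\infty(\psi,\delta)$.
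\end{enumerate}
\end{theorem}

For $\delta=\psi$, the second part gives $\limsup_tr_t\ge ca^2$ almost surely. However slow the drift, the worst-case peak regret of every algorithm in such dimensions is within an absolute factor of the bound $a^2/2$ obtained by never leaving the center.

The hard instance has a solution curve with a corner. The curve continues from the corner in a random direction, so the corner looks like a dead end. This apparent end then moves across $\cD$.

\emph{Proof of Theorem~\ref{thm:high}.} The restart argument of Section~\ref{sec:fixed} and Lemma~\ref{lem:dz} give $r_t\le\min\{a^2,\gamma^2\}$ with probability at least $1-\delta$. This implies~\eqref{eq:highupper}. For the lower bound, Step~0 above covers $\delta\ge\sqrt\psi$, so let $\delta<\sqrt\psi$. All constants below are absolute.

\emph{Step 1: a corner.} Write $\varrho=\|\bx\|$, and fix a unit vector $\bu\perp\bi$. Choose two smooth functions of $\varrho$:
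\begin{itemize}
\item $\vartheta\in[0,\pi/2]$, equal to $\pi/2$ for $\varrho\le1$ and to $0$ for $\varrho\ge2$;
\item $\epsilon\in[0,3/4]$, equal to $3/4$ for $\varrho\le2$ and to $0$ for $\varrho\ge3$.
\end{itemize}
Let $\bw_1:=-\bi$ and $\bw_2(\varrho):=\bi\cos\vartheta+\bu\sin\vartheta$. Define
\[
\zeta_j:=\frac{\langle\bx,\bw_j\rangle-\epsilon\varrho}{1-\epsilon},\qquad
g:=\frac{\varrho^2-(\zeta_1)_+^2-(\zeta_2)_+^2}2 .
\]
At most one $\zeta_j$ is positive at any point. For $\varrho\le2$, this is because the two axes make an angle of at least $\pi/2>2\arccos(3/4)$. For $\varrho\ge2$, the axes are opposite.

It follows that $g\ge0$, and that $g=\|\by\|^2/2$ for $\varrho\ge3$. The zeros of $g$ are the ray $Z:=\{s\le0,\ \by=\bzero\}$ and the curve $\{\varrho\bw_2(\varrho):\varrho\ge0\}$. Since $|\zeta_j|\le C\varrho$, $\|\nabla\zeta_j\|\le C$, and $\|\nabla^2\zeta_j\|\le C/\varrho$, the gradient of $g$ is $C$-Lipschitz.

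We check that $\|\nabla g\|^2\ge cg$. This is clear if $\zeta_1,\zeta_2\le0$. Suppose that $\zeta=\zeta_j>0$, and let $\varphi<\pi/2$ be the angle between $\bx$ and $\bw=\bw_j$. With $\bw$ and $\epsilon$ held constant, the gradient would be
\[
\bx-\zeta\bq,\qquad\bq:=(\bw-\epsilon\bx/\varrho)/(1-\epsilon).
\]
Since $\langle\bx,\bq\rangle=\zeta$ and $\|\bq\|\ge1$, we have $\|\bx-\zeta\bq\|^2\ge\varrho^2-\zeta^2=2g$.

The true gradient differs from this vector by a radial vector of norm
\[
\zeta\varrho\,\Big|\frac{\langle\bx/\varrho,\bw'\rangle}{1-\epsilon}-\frac{\epsilon'(1-\cos\varphi)}{(1-\epsilon)^2}\Big|\le C\zeta\sin\varphi .
\]
Here we used $\bw'\perp\bw$, and that $\bw'$ and $\epsilon'$ vanish for $\varrho\ge3$. The component of $\nabla g$ orthogonal to $\bx$ has norm $\zeta\sin\varphi/(1-\epsilon)$. Hence $\sqrt{2g}\le(1+C)\|\nabla g\|$.

\emph{Step 2: a hidden offset.} Fix $\ell\le1/4$. Let $b:\bbR\to[0,1]$ be smooth, equal to $1$ on $[1/2,4/\ell]$ and to $0$ outside $[1/4,4/\ell+1]$, with $|b'|,|b''|\le C$. Let
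\[
\Psi(\bx):=\bx-c_1b(s)\chi(\|\by\|/4)\bu,\qquad F_\bu:=A\,g\circ\Psi .
\]
Here $c_1\le1/8$ makes $\|D\Psi-I\|\le1/2$, and the constant $A$ makes $\|\nabla F_\bu\|^2\ge2F_\bu$.

The derivative $D^2\Psi$ is bounded and supported in $\|\by\|\le8$, where $\nabla g\circ\Psi$ is bounded. So $\nabla F_\bu$ is $\kappa_0$-Lipschitz. Moreover, $F_\bu=A\|\by\|^2/2$ if $s\le-3$, if $s\ge4/\ell+1$, or if $\|\by\|\ge8$. Both $|\partial_sF_\bu|$ and $F_\bu(s,\bzero)$ are bounded by a constant $C_5$.

The zeros of $g$ have $\|\by\|\le2$. The zeros of $F_\bu$ are therefore the points $\bx=\bz+c_1b(s)\bu$, where $g(\bz)=0$ and $s$ is the first coordinate of $\bz$. Each such zero with $s\le4/\ell$ satisfies
\begin{equation}
\label{eq:zeros}
\mathrm{dist}(\bx,Z)\le1/8\quad\text{or}\quad\langle\bx,\bu\rangle\ge c_1 .
\end{equation}
Indeed, the first alternative holds if $\bz\in Z$ or $\|\bz\|\le1/8$. For any other $\bz$, either $s<1/2$ and $\langle\bz,\bu\rangle\ge1/8$, or $s\ge1/2$ and $b(s)=1$.

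Call $\bx$ \emph{blind} if $|\langle\bx,\bu\rangle|\le c_1\|\by\|/8$. Suppose that $\bx$ is blind, $s\le3/\ell$, and $F_\bu(\bx)<c_1^2/32$. By the gradient flow argument of Lemma~\ref{lem:geo}(a), $\bx$ is within $c_1/4$ of a zero. Thus $\|\by\|\le4$, and that zero has $\bu$-component at most $3c_1/4$. By~\eqref{eq:zeros},
\begin{equation}
\label{eq:near}
\mathrm{dist}(\bx,Z)<1/5 .
\end{equation}
In particular, $\Psi$ is the identity near $\bx$. Also $\zeta_2(\bx)\le0$: for $\varrho\le1$ this follows from blindness, and for $\varrho>1$ it follows because~\eqref{eq:near} gives $\zeta_1(\bx)>0$. So the value and gradient of $F_\bu$ at $\bx$ are those of $\bar F:=A(\varrho^2-(\zeta_1)_+^2)/2$, which does not depend on $\bu$.

\emph{Step 3: the moving corner.} Let $\ell:=c_2a\bar\ell(\psi,\delta)$ and $W:=8\lceil C_5\ell/\psi\rceil$. For each window $i$, draw a new uniform unit vector $\bu\perp\bi$. For $0\le k\le W$, set
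\[
f_{iW+k}(\bx):=\ell^2F_\bu\Big(\frac{\bx+(8k/W-2)\bi}{\ell}\Big).
\]
At $k=0$ and $k=W$, this equals $A\|\by\|^2/2$ on $\cD$, so consecutive windows agree. The variation per step is at most $8C_5\ell/W\le\psi$. For small $c_2$, we have $f_t(\bzero)\le a^2/2$, so $f_t^*=0$ and the sequence is admissible. Since $\delta<a\le1/400$, we also have $W\le8C_5c_2/\delta+8<1/(2\delta)$.

Condition on the seed and on the earlier windows. For $1\le k\le W/2$, simulate the algorithm with $\bar F$ in place of $F_\bu$. The translated and rescaled queries of this simulation are independent of $\bu$.

For a uniform unit vector in $\bbR^{n-1}$, a fixed coordinate exceeds $\eta\in(0,1)$ with probability at most $e^{-(n-1)\eta^2/2}$~\cite[Lemma~2.2]{ball}. So all these queries are blind, except with probability at most $We^{-(n-1)c_1^2/128}$. Since $W\le C/\psi$, this is at most $1/2$ when $n\ge C\log(1/\psi)$.

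Suppose that they are all blind, and that the true regret stays below $c_1^2\ell^2/32$ for $1\le k\le W/2$. The rescaled queries at these times have $s<3/\ell$. By Step~2 and induction, the true and simulated runs coincide, and each query satisfies~\eqref{eq:near}. But at $k=W/2$, every point of $\cD$ corresponds to $s>1/\ell$, a contradiction. Lemma~\ref{lem:win} now applies with $\varepsilon=c_1^2\ell^2/32=ca^2\cE_\infty(\psi,\delta)$. \QEDB

\section{Illustrative Example}
\label{sec:example}

Drift along the solution set can be computed exactly in a planar least-squares problem. Let $\bu_t:=(\cos\omega t,\sin\omega t)$ with $\omega>0$ small, and let
\[
f_t(\bx)=\tfrac12(\langle\bu_t,\bx\rangle-a)^2 .
\]
This sequence is admissible with $\kappa=1$ and $\psi=2\omega$.

Run plain OGD on $\bbR^2$ from $\bzero$, with exact gradients and unit step. Each step projects onto the current solution line. Hence $\bx_{t+1}=a\bu_t+q_t\bu_t^\perp$, where $\bu_t^\perp:=(-\sin\omega t,\cos\omega t)$, $q_0=0$, and $q_t=q_{t-1}\cos\omega-a\sin\omega$. Solving this recursion gives
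\[
q_t=-a\cot(\omega/2)\,(1-\cos^t\omega).
\]
For $\omega\ll a$, the iterate leaves $\cD$ after about $1/(a\omega)$ steps. The residual $a\cos\omega+q_{t-1}\sin\omega-a$ tends to $-2a$. Thus $r_t\to2a^2$, which is four times the regret of the center, no matter how slow the rotation. On the same sequence, Theorem~\ref{thm:upper} keeps the regret at $\mathcal O(\omega)$ for all $t\ge B$.

\section{Conclusions}
\label{sec:conclusions}

We determined the limits of tracking when the PL inequality holds on a ball, the center has a small gap, and gradients are measured only at the played point. With exact gradients and $n\ge2$, the optimal exponent of the drift in a uniform regret bound is $2/n$, in the worst case over the condition number. For iteration-wise bounds, the optimal exponents are those of $\cE_n$. In high dimension and above an absolute condition number, recurrent large transients are unavoidable, and restarted OGD is optimal in $\psi$ and $\delta$ up to logarithms. The exact exponent for a given pair $(n,\kappa)$ and the logarithmic gaps remain open.

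\end{document}
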